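# CR-KTD: Exact FDR Control for LLM Training Data Detection When Only the Asymmetry Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based training data detection (KTD) loses control of the false discovery rate (FDR) when the statistics of non-members lean positive. Asymmetry-adjusted KTD (AKTD) measures this lean on an external null pool and adds it to the knockoff+ numerator. Its certificate needs the pool to have the same law as the evaluated nulls, and it spends a safety margin of order $\sqrt n$. We ask whether an asymmetry correction can dispense with both requirements, and show that exactly one smooth correction can. Cross-ratio KTD (CR-KTD) multiplies the numerator by the pool's ratio of positive to negative tail counts. It controls the FDR at the nominal level, for all sample sizes, whenever the pool's tail ratio is at least that of the evaluated nulls. The knockoffs may be asymmetric and the pool may be mismatched at the same time. Conversely, every other smooth correction can exceed the nominal level if its margin is $o(\sqrt n)$, even when its population formula is exactly right. For the additive correction, this happens with a perfectly matched pool. Finally, in a model with well-separated members, the number of members that CR-KTD needs is optimal up to a constant factor.

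## 1 Introduction

An auditor who claims that certain texts were used to train a large language model (LLM) should be able to bound the fraction of wrong claims. There are two standard ways to obtain such a bound. KTD compares each text with generated knockoffs and uses negative statistics to count false positives [Hu et al., 2025]. This needs symmetric null statistics. Conformal methods compare the candidates with a pool of known non-members [Liu et al., 2025, Niu et al., 2026]. This needs a representative pool. The experiments of Wang et al. [2026] show that both conditions can fail.

AKTD [Wang et al., 2026] combines the two sources of information. It takes the negative tail from the candidates and the excess of the positive tail from the pool. The pool therefore enters only through its asymmetry. Nevertheless, the certificate assumes that the whole null law is shared. It also adds a concentration margin, which prevents all discoveries in the reported experiments.

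We study the question that this design suggests. *If only the asymmetry transfers from the pool to the candidates, which corrections of knockoff+ control the FDR exactly, without a concentration margin?*

The answer is that asymmetry must be transferred as a ratio. We propose CR-KTD, whose only safety terms are two offsets equal to one, and prove three main results.

- **Validity.** CR-KTD controls the FDR in finite samples under a comparison of tail ratios. Every text may have its own null law, and no bound on the number of nulls is needed (Theorem 1).
- **Uniqueness.** Among smooth corrections of the tail counts, only the cross-ratio gives exact control with a negligible margin. For AKTD, a margin of the order used in its certificate is necessary (Theorem 2).
- **Optimality.** Suppose that there are $n$ candidates, $M$ pool texts, and a null tail ratio $\rho$. At level $q$, CR-KTD finds $k$ well-separated members once $qk\gg\rho(1+n/M)$. Below this scale, no procedure valid under the same assumption can do so (Theorem 3).

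## 2 Related Work

**Training data detection with null pools.** Liu et al. [2025] and Niu et al. [2026] apply the Benjamini–Hochberg (BH) procedure to conformal p-values computed from non-members. The underlying theory is due to Mary and Roquain [2022] and Bates et al. [2023]. Gao and Zhao [2023] also allow negative controls that are conservative in a stochastic order. These methods use the pool's positive tail as a bound on that of the evaluated nulls. They do not cover a pool whose positive tail is too light. Our assumption permits such a pool.

**Knockoffs without sign symmetry.** Knockoff+ is exact when null signs are fair coins [Barber and Candès, 2015]. Barber et al. [2020] bound its FDR through the conditional odds of a positive sign. Their leave-one-out argument is the starting point of our validity proof. Li and Zhang [2023] use such arguments when the negative tail only dominates the positive tail. Zhang [2026] treats dependent signs and derives adjusted levels from calibration data or a Gaussian model. These results assume or certify a bound on the asymmetry. CR-KTD instead estimates the asymmetry at every threshold, from a pool with a different law, and runs at the unadjusted level.

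**Cross-ratios and second-order errors.** At a fixed threshold, our statistic is the small-sample odds ratio of Jewell [1986]. Estimating one cell of a table from the other three is the ABCD method of particle physics [Kasieczka et al., 2021]. Multiplicative corrections for biased decoys appear in proteomics [Elias and Gygi, 2007]. Our contribution is exact FDR control at a data-selected threshold, together with uniqueness and optimality. Lim [2026] obtains an $n^{-1/2}$ FDR expansion for BH on weighted conformal p-values. Its leading term has the same covariance form as our Lemma 1, which we use to characterize the exact corrections.

## 3 Preliminaries

**Training data detection.** Each of $n$ candidate texts has a real statistic $W_j$. In KTD, this is the membership score of the text minus the average score of its knockoffs. The non-members, or nulls, form a set $\mathcal H_0\subseteq[n]$ of size $n_0$. For a selected set $\widehat S$, write
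$$\mathrm{FDP}=\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
The target level is $q\in(0,1)$. An external pool supplies further statistics $C_1,\dots,C_M$.

**Tail counts.** For $t>0$, let
$$R(t)=\#\{j:W_j\ge t\},\qquad N(t)=\#\{j:W_j\le-t\},$$
$$K_+(t)=\#\{i:C_i\ge t\},\qquad K_-(t)=\#\{i:C_i\le-t\}.$$
The number of false discoveries at $t$ is $V_+(t)=\#\{j\in\mathcal H_0:W_j\ge t\}$.

**KTD and AKTD thresholds.** Given an estimate $\widehat V(t)$ of $V_+(t)$ and a finite grid $\mathcal T\subset(0,\infty)$, a threshold rule sets
$$\tau=\min\{t\in\mathcal T:\widehat V(t)\le qR(t)\},\qquad \widehat S=\{j:W_j\ge\tau\},\tag{1}$$
where $\min\emptyset=\infty$. KTD uses $\widehat V=1+N$. Given a bound $\bar n_0\ge n_0$ and a failure probability $\alpha$, certified external-null AKTD uses
$$\widehat V=1+N+\frac{\bar n_0}{M}\{K_+-K_-\}_++\sqrt{2\log(4/\alpha)}\Big(\sqrt{\bar n_0}+\frac{\bar n_0}{\sqrt M}\Big).\tag{2}$$
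We call the last term its margin.

**The $(F,G)$ model.** For a law $F$, write $F_+(t)=F([t,\infty))$ and $F_-(t)=F((-\infty,-t])$. Its tail ratio is $F_+/F_-$. In the $(F,G)$ model, the null statistics are i.i.d. from $F$, the pool is an independent i.i.d. sample from $G$, and the member statistics are fixed numbers. Theorem 1 does not need this model.

## 4 Methodology

We first define CR-KTD and prove its validity. We then show that its form is forced, and finally study its power.

### 4.1 Cross-Ratio Thresholding

CR-KTD is the rule (1) with
$$\widehat V(t)=\{1+N(t)\}\,\frac{1+K_+(t)}{K_-(t)},$$
where $\widehat V(t)=\infty$ if $K_-(t)=0$.

**Algorithm 1** Cross-ratio KTD

**Require:** Candidate statistics $\{W_j\}$, pool statistics $\{C_i\}$, level $q$

1. Let $\mathcal T$ be the set of nonzero magnitudes $|W_j|$ and $|C_i|$.
2. Find the smallest $\tau\in\mathcal T$ at which
$$(1+N)(1+K_+)\le q\,R\,K_-.\tag{3}$$
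3. Return $\{j:W_j\ge\tau\}$, or $\emptyset$ if there is no such $\tau$.

Let $\mathcal G_{ji}$ be the $\sigma$-field generated by all statistics except $W_j$ and $C_i$. We say that *ratio transfer holds with factor* $\Gamma$ if, for all $j\in\mathcal H_0$, $i\in[M]$ and $t>0$, almost surely
$$\mathbb P(W_j\ge t,\ C_i\le-t\mid\mathcal G_{ji})\le\Gamma\,\mathbb P(W_j\le-t,\ C_i\ge t\mid\mathcal G_{ji}).\tag{4}$$

**Theorem 1 (Exact FDR control)** *If ratio transfer holds with factor $\Gamma$, then CR-KTD satisfies $\mathrm{FDR}\le\Gamma q$ for all $n$ and $M$. In particular, $\mathrm{FDR}\le q$ when $\Gamma=1$.*

The proof, in Appendix A.1, removes one null candidate and one pool text together. Condition (4) holds with $\Gamma=1$ in each of the following settings.

- **Ordered tail ratios.** All statistics are independent, with $W_j\sim F_j$ and $C_i\sim G_i$. For each null $j$ and each $i$, we have $F_{j,+}G_{i,-}\le F_{j,-}G_{i,+}$. The laws may otherwise differ arbitrarily.
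- **Shared sign bias.** Given all magnitudes and all member statistics, the signs of the nonzero null and pool statistics are exchangeable. For example, they may be coins with a common unknown bias. The magnitudes may be dependent and may differ between domains.
- **Same null.** Given the member statistics, the null and pool statistics are exchangeable.

In the first setting, both sides of (4) factorize. In the other two, swapping the two signs or the two statistics gives equality.

The factor $\Gamma$ measures the effect of mismatch exactly. Define
$$\Gamma(F,G)=\sup\Big\{\frac{F_+(t)G_-(t)}{F_-(t)G_+(t)}:\ t>0,\ F_+(t)G_-(t)>0\Big\}\in[0,\infty],$$
with $\sup\emptyset=0$.

**Proposition 1 (Exact worst-case FDR)** *Fix $F$ and $G$. In the $(F,G)$ model, the supremum of the FDR of CR-KTD over all sample sizes and member statistics equals $\min\{1,q\,\Gamma(F,G)\}$.*

Thus the ordering of tail ratios is necessary as well as sufficient for the validity of CR-KTD. See Appendix A.2.

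### 4.2 Uniqueness among Asymmetry Corrections

There are many ways to carry asymmetry from one law to another. Write $x=F_-(t)$, $y=G_+(t)$ and $z=G_-(t)$, and consider predicting $F_+(t)$ by $h(x,y,z)$. We work where the pool leans positive, on
$$\mathcal D=\{(x,y,z):0<x<\tfrac12,\ 0<z\le y<\tfrac12\}.$$
An *asymmetry correction* is a positive $C^1$ function $h$ on $\mathcal D$ such that $\partial_xh>0$ and
$$h(x,z,z)=x,\qquad h(z,y,z)=y.\tag{5}$$
The first identity says that a symmetric pool leaves KTD unchanged. The second says that the prediction is right when the pool is matched. AKTD uses $x+y-z$, and CR-KTD uses $xy/z$. Additive corrections on the logit or probit scale also satisfy (5).

Let $\mathcal D_h=\{p\in\mathcal D:h(p)<1/2\}$. The bounds $1/2$ only ensure that the two tails fit in a probability law. A pair $(F,G)$ is *$h$-exact* if, at each $t>0$, either all four tails vanish or
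$$(F_-,G_+,G_-)\in\mathcal D_h\quad\text{and}\quad F_+=h(F_-,G_+,G_-).$$
We test each correction only on pairs for which it is exactly right.

Put $\widehat p(t)=(N(t)/n_0,\ K_+(t)/M,\ K_-(t)/M)$. An *$h$-rule* is a rule (1) whose grid contains the nonzero candidate magnitudes and whose margin is negligible, in the following sense. For each compact set $Q$ in the interior of $\mathcal D_h$, there is a deterministic
$$r=o\big(\sqrt{n_0}+n_0/\sqrt M\big)\qquad(n_0,M\to\infty)$$
such that $|\widehat V(t)-n_0h(\widehat p(t))|\le r$ whenever $\widehat p(t)\in Q$. Within this tolerance, $\widehat V$ may depend arbitrarily on the data, on $n_0$, and on extra randomness. In particular, all fixed offsets are allowed.

**Theorem 2 (Only the cross-ratio is exact)** *Fix $q\in(0,1)$ and an asymmetry correction $h$.*

*(a) There is an $h$-rule with $\mathrm{FDR}\le q$ for all $h$-exact pairs, all sample sizes and all member statistics if and only if $h(x,y,z)=xy/z$ on $\mathcal D_h$.*

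*(b) For any other $h$, there are an $h$-exact pair, member statistics for each $n_0$, and constants $c,C>0$ such that every $h$-rule satisfies*
$$\mathrm{FDR}\ge q+c/\sqrt{n_0}$$
*for all sufficiently large $n_0$ and all $M\ge Cn_0$.*

*(c) For $h=x+y-z$, there is such an example with $F=G$ in which every $h$-rule satisfies*
$$\mathrm{FDR}\ge q+c\sqrt{1/n_0+1/M}$$
*whenever $\min(n_0,M)$ is sufficiently large.*

Part (c) applies to AKTD with $\bar n_0=n_0$, under its own same-null assumption. If the margin in (2) is replaced by one of smaller order, the FDR can exceed $q$, however large the pool is.

The failure comes from selecting the threshold. The rule tends to stop where $N(t)$ happens to be low. The effect of this error depends on the elasticity $x\,\partial_xh/h$. If the elasticity falls between two competing thresholds, the gain from stopping early is not cancelled by the loss from stopping late. Together with (5), ruling this out forces the elasticity to equal one everywhere. Appendices A.3 and A.4 give the proof.

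### 4.3 Power and the Detection Boundary

**Proposition 2 (Power at a fixed threshold)** *Suppose that all statistics are independent. Fix $t>0$ and $\delta\in(0,1)$, and let $\nu$ be the smallest of the expectations of $R,N,K_+,K_-$ at $t$. If*
$$(1+\delta)^2\,\mathbb EN\;\mathbb EK_+\le(1-\delta)^2\,q\,\mathbb ER\;\mathbb EK_-,$$
*then CR-KTD selects every $j$ with $W_j\ge t$ with probability at least $1-4e^{-\delta^2\nu/12}$.*

Suppose that the tail ratios agree at $t$ and that no member falls in the negative tail. The condition then reads
$$\frac{\mathbb EV_+(t)}{\mathbb ER(t)}\le q\Big(\frac{1-\delta}{1+\delta}\Big)^2.$$
So when the four expected counts are large, CR-KTD nearly matches the threshold of an oracle that knows both $F$ and $n_0$.

We next ask how few members can be detected. Fix $\rho\ge1$ and $0<k\le n/2$. Let $F_\rho$ have a magnitude uniform on $(0,1)$ and an independent sign that is positive with probability $\rho/(1+\rho)$. In the *separated model*, each candidate is independently a member with probability $k/n$. Members have statistic $2$. The null and pool statistics are i.i.d. from $F_\rho$. Set
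$$\Lambda=\frac{qk}{\rho\,(1+n/M)}.$$

**Theorem 3 (Optimal detection boundary)** *In the separated model, the following hold for all $n$ and $M$.*

*(a) CR-KTD selects all members with probability at least $1-4e^{-\Lambda/864}$.*

*(b) Consider any procedure, possibly randomized, that has $\mathrm{FDR}\le q$ in every $(F,G)$ model with $\Gamma(F,G)\le1$. It makes at least one discovery with probability at most $q+2\sqrt{3\Lambda}$.*

The boundary is therefore $\Lambda\asymp1$, uniformly in $\rho$, $n$ and $M$. The dependence on $n/(qM)$ is familiar from matched pools [Mary and Roquain, 2022]. Part (b) shows that the additional factor $\rho$ cannot be avoided when only the asymmetry transfers.

For fixed $q$ and $\rho$ and $M\asymp n$, CR-KTD succeeds as soon as $k\to\infty$. By (2), certified AKTD cannot return a nonempty set of size $o(\sqrt n)$. The proofs are in Appendices A.5 and A.6.

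## 5 Worked Examples

This section contains exact calculations. We report no experiments on language models.

### 5.1 A Pool with the Wrong Scale

Take $q=0.1$. There are $n_0$ nulls, $n_0$ members with statistic $3$, and $M=n_0$ pool texts. Null and pool signs are positive with probability $3/4$, independently of the magnitudes. The magnitudes are exponential, with rate $1$ for the nulls and rate $\lambda$ for the pool.

Put $u=e^{-t}$. By the Glivenko–Cantelli theorem, $R(t)/n_0\to1+3u/4$ uniformly for $t\le3$. Each estimate $\widehat V/n_0$ converges to the function in Table 1. If that function crosses $q(1+3u/4)$ at some $t<3$, the FDP tends to $3u/(4+3u)$ at the crossing. Otherwise, the fraction of members selected tends to zero.

Table 1: Limiting FDP / power as $n_0\to\infty$. A dagger marks FDP $>q$, and a dash marks the absence of a crossing.

| Method | $\lim\widehat V/n_0$ | Narrow pool, $\lambda=2$ | Matched pool, $\lambda=1$ | Wide pool, $\lambda=1/2$ |
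|---|---|---|---|---|
| KTD | $u/4$ | 0.300† / 1 | 0.300† / 1 | 0.300† / 1 |
| Conformal BH | $3u^\lambda/2$ | 0.176† / 1 | 0.050 / 1 | – / 0 |
| AKTD, $\bar n_0=n$ | $u/4+u^\lambda$ | 0.153† / 1 | 0.060 / 1 | – / 0 |
| CR-KTD | $3u/4$ | 0.100 / 1 | 0.100 / 1 | 0.100 / 1 |

Wang et al. [2026] observe both kinds of failure for AKTD: some pools inflate the FDP, and others remove all discoveries. In this example, the limit of CR-KTD does not depend on the scale of the pool.

### 5.2 Gaussian Null Statistics

**Proposition 3 (Gaussian transfer)** *Let $F=\mathcal N(\mu,\sigma^2)$ and $G=\mathcal N(\mu',\sigma'^2)$ with $\mu,\mu'>0$. Then $\Gamma(F,G)\le1$ if and only if*
$$\mu/\sigma\le\mu'/\sigma'\qquad\text{and}\qquad\mu/\sigma^2\le\mu'/\sigma'^2.$$

For example, suppose that the pool statistics are distributed as $c$ times the null statistics, for an unknown $c\in(0,1)$. The pool then understates the positive null tail at every threshold, yet CR-KTD remains valid. See Appendix A.7.

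**Limitations and scope.** Ratio transfer is still an assumption. If only a bound $\Gamma>1$ is credible, Algorithm 1 should be run at level $q/\Gamma$. The method also needs negative pool statistics. When nearly all null statistics are positive, as the MIMIR results of Wang et al. [2026] suggest, $\rho$ is large and Theorem 3 demands many members. Finally, Theorem 1 bounds an expectation and conditions on the member statistics. The AKTD certificate bounds the FDP with high probability and lets members depend arbitrarily on nulls.

## 6 Conclusion

Asymmetric knockoffs and a mismatched null pool can together give exact FDR control. It suffices that the pool's tail ratio bounds that of the evaluated nulls. The resulting cross-ratio rule needs no concentration margin, and it is the only smooth asymmetry correction with this property. In the separated model, it also attains the optimal detection boundary.

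# APPENDIX

## A Proofs for CR-KTD

We use the following observation several times. Suppose that (3) holds at some real $t>0$. Then $R(t)\ge1$, and the four counts are unchanged at the smallest grid point that is at least $t$. Hence CR-KTD selects every $j$ with $W_j\ge t$.

### A.1 Proof of Exact FDR Control

We prove Theorem 1.

**Proof.** In this proof only, all counts use strict inequalities and a threshold $s\ge0$. Thus $R(s)=\#\{j:W_j>s\}$, $N(s)=\#\{j:W_j<-s\}$, and similarly for $K_\pm$ and $V_+$. These are right-continuous step functions, so each minimum below is attained or infinite. Define
$$\sigma=\min\{s\ge0:(1+N)(1+K_+)\le qRK_-\}.$$
Write $\mathcal T=\{a_1<\dots<a_L\}$ and $a_0=0$. The strict counts on $[a_{l-1},a_l)$ equal the original counts at $a_l$, and the criterion fails for $s\ge a_L$. Therefore $\widehat S=\{j:W_j>\sigma\}$.

Fix $j\in\mathcal H_0$ and $i\in[M]$. A superscript $\circ$ denotes a count computed without $W_j$ and $C_i$. Define
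$$\sigma_{ji}=\min\{s\ge0:(1+N^\circ)(1+K_+^\circ)\le q(1+R^\circ)(1+K_-^\circ)\},$$
$$D_{ji}=\{1+N^\circ(\sigma_{ji})\}\{1+K_+^\circ(\sigma_{ji})\},$$
with all counts zero at $\infty$. Both quantities are $\mathcal G_{ji}$-measurable. Define the events
$$E_{ji}=\{W_j>\sigma_{ji},\ C_i<-\sigma_{ji}\},\qquad E'_{ji}=\{W_j<-\sigma_{ji},\ C_i>\sigma_{ji}\}.$$

*Step 1: bounding the FDP.* For $s<\min(W_j,-C_i)$, we have
$$R=1+R^\circ,\quad K_-=1+K_-^\circ,\quad N=N^\circ,\quad K_+=K_+^\circ.$$
The criteria that define $\sigma$ and $\sigma_{ji}$ coincide on this range. So if $W_j>\sigma$ and $C_i<-\sigma$, then $\sigma_{ji}=\sigma$, the event $E_{ji}$ occurs, and $D_{ji}=\{1+N(\sigma)\}\{1+K_+(\sigma)\}$. There are $V_+(\sigma)K_-(\sigma)$ such pairs. When $\sigma<\infty$, this gives
$$\mathrm{FDP}=\frac{V_+(\sigma)}{R(\sigma)}\le\frac{q\,V_+(\sigma)K_-(\sigma)}{\{1+N(\sigma)\}\{1+K_+(\sigma)\}}\le q\sum_{j\in\mathcal H_0}\sum_{i=1}^M\frac{\mathbf 1\{E_{ji}\}}{D_{ji}}.$$
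The final bound also holds when $\sigma=\infty$, since the FDP is then zero.

*Step 2: exchanging the two tails.* Take a regular conditional law of $(W_j,C_i)$ given $\mathcal G_{ji}$. Almost surely, (4) holds for all rational $t>0$. Letting $t\downarrow s$ gives its strict version for all $s\ge0$ simultaneously. We may therefore substitute $s=\sigma_{ji}$ and obtain
$$\mathbb E\big[\mathbf 1\{E_{ji}\}/D_{ji}\big]\le\Gamma\,\mathbb E\big[\mathbf 1\{E'_{ji}\}/D_{ji}\big].$$

*Step 3: a common threshold.* Using the full counts, define
$$\sigma'=\min\{s\ge0:NK_+\le q(1+R)(1+K_-)\}.$$
For $s<\min(-W_j,C_i)$, we have
$$N=1+N^\circ,\quad K_+=1+K_+^\circ,\quad R=R^\circ,\quad K_-=K_-^\circ.$$
The criteria that define $\sigma'$ and $\sigma_{ji}$ coincide on this range. On $E'_{ji}$, it follows that $\sigma_{ji}=\sigma'$ and $D_{ji}=N(\sigma')K_+(\sigma')$. In particular, $W_j<-\sigma'$ and $C_i>\sigma'$. At most $N(\sigma')K_+(\sigma')$ pairs have this property, so
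$$\sum_{j\in\mathcal H_0}\sum_{i=1}^M\frac{\mathbf 1\{E'_{ji}\}}{D_{ji}}\le1.$$
Combining the three steps gives $\mathrm{FDR}\le\Gamma q$. ∎

### A.2 Proof of the Worst-Case Formula

We prove Proposition 1.

**Proof.** The upper bound follows from Theorem 1 and $\mathrm{FDP}\le1$.

For the lower bound, fix $0<\phi<\min\{1,q\Gamma(F,G)\}$. There is a $t$ at which $\phi F_-G_+<qF_+G_-$. Place $k=\lfloor n_0F_+(t)(1-\phi)/\phi\rfloor$ members at $t$, and let $n_0=M\to\infty$. At this $t$, the law of large numbers gives
$$\frac{(1+N)(1+K_+)}{n_0M}\to F_-G_+,\qquad\frac{qRK_-}{n_0M}\to\frac{qF_+G_-}{\phi}.$$
So (3) holds at $t$ with probability tending to one. The selected set then contains at least $V_+(t)$ nulls and exactly $k$ members. Hence $\mathrm{FDP}\ge V_+(t)/(V_+(t)+k)$, and this ratio tends to $\phi$ in probability. ∎

### A.3 A Second-Order Expansion of the FDR

We use two standard facts about the empirical law $\widehat P_m$ of $m$ i.i.d. draws from a fixed law $P$ [van der Vaart, 1998, Chapter 19].

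- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb E\sup_J|\widehat P_m(J)-P(J)|^2=O(1/m)$, where $J$ ranges over intervals.
- Donsker's theorem gives asymptotic equicontinuity. If $\gamma_m\to0$, the supremum of $|\widehat P_m(J)-P(J)|$ over intervals with $P(J)\le\gamma_m$ is $o_P(m^{-1/2})$.

**Construction.** Let $h$ be an asymmetry correction, and define its elasticities by
$$\theta=(\theta_x,\theta_y,\theta_z)=(x\,\partial_xh,\ y\,\partial_yh,\ z\,\partial_zh)/h.$$
Let $p_1,p_2$ be interior points of $\mathcal D_h$, and put $f_l=h(p_l)$. Assume that $p_1>p_2$ in every coordinate and that $f_1>f_2$. Let $v\in[0,\infty)^3$ satisfy $\nabla h(p_l)\cdot v>0$ for $l=1,2$.

Set $I_1=(0,1]$, $I_2=(1,2]$, $t_1=1$ and $t_2=3/2$. For a small fixed $\gamma>0$, define
$$p(t)=p_l+\gamma(t_l-t)v,\qquad f(t)=h(p(t))\qquad(t\in I_l).$$
For small enough $\gamma$, the path $p$ stays in a compact subset of the interior of $\mathcal D_h$. The functions $p$ and $f$ are then nonincreasing and left-continuous on $(0,2]$. Moreover, $f'\le-c<0$ within each $I_l$.

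Define $F$ and $G$ by
$$(F_-,G_+,G_-)=p,\qquad F_+=f\qquad\text{on }(0,2].$$
All tails vanish beyond $2$, and the remaining mass lies at $0$. This pair is $h$-exact.

Let $b_l=(1/q-1)f_l$. Place members at the points $1$ and $2$ so that, for $t\in I_l$, exactly $\lfloor n_0b_l\rfloor$ of them are at least $t$. For large $n_0$ there is a member at $1$, so $t_1\in\mathcal T$.

Write $\widehat f=V_+/n_0$ and $\epsilon=(1/n_0+1/M)^{1/2}$. With coordinatewise division, define
$$Z_l=\frac{\widehat p(t_l)-p_l}{p_l},\qquad Y_l=\frac{\widehat f(t_l)-f_l}{f_l},\qquad L_l=\theta(p_l)\cdot Z_l-qY_l.$$
Finally, let $d=\theta(p_1)-\theta(p_2)$.

**Lemma 1 (Two-threshold expansion)** *Let $n_0,M\to\infty$ along a sequence on which $\operatorname{Var}(L_1)/\epsilon^2$ is bounded away from zero. Then every $h$-rule satisfies*
$$\mathrm{FDR}=q+\frac{q\,\operatorname{Cov}(d\cdot Z_1,L_1)}{\sqrt{2\pi\operatorname{Var}(L_1)}}+o(\epsilon).\tag{6}$$
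*With $(x,y,z)=p_1$ and $\theta=\theta(p_1)$, the covariance equals*
$$\frac{d_x\{\theta_x(1/x-1)+q\}}{n_0}+\frac1M\Big\{\frac{d_y\theta_y}{y}+\frac{d_z\theta_z}{z}-(d_y+d_z)(\theta_y+\theta_z)\Big\}.\tag{7}$$

**Proof.** Constants $c$ and $C$ may change from line to line. They do not depend on $n_0$ or $M$.

*Step 1: localization.* Let $Q$ be a compact neighborhood of the closure of the path, inside the interior of $\mathcal D_h$. Let $r$ be the rule's tolerance on $Q$. Put
$$U=\sup_{0<t\le2}\big\{\|\widehat p(t)-p(t)\|_1+|\widehat f(t)-f(t)|\big\}.$$
No member is negative, so $N$ counts only nulls, and DKW gives $\mathbb EU^2=O(\epsilon^2)$.

Let $\Delta$ be the length of the longest open subinterval of $(0,2)$ that contains no candidate magnitude. A null statistic falls in a subinterval of length $u$ with probability at least $cu$. A union bound gives $\mathbb P(\Delta>2u)\le(2/u)e^{-cn_0u}$, and hence $\mathbb E\Delta^2=O(n_0^{-2}\log^2n_0)$. Setting $\zeta=U+\Delta+(r+1)/n_0$, we obtain
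$$\mathbb E\zeta^2=O(\epsilon^2),\qquad\Delta+(r+1)/n_0=o_P(\epsilon).$$

The rule stops at the first grid point where $g(t)=\{\widehat V(t)-qR(t)\}/n_0$ is nonpositive. Suppose that $\zeta$ is below a small constant. Then $\widehat p(t)\in Q$ throughout $(0,2]$. Since $qb_l=(1-q)f_l$,
$$\big|g(t)-(1-q)\{f(t)-f_l\}\big|\le C\zeta\qquad(t\in I_l).$$
Because $f'\le-c$, the function $g$ is positive on $I_l$ to the left of $t_l-C\zeta$. It is negative on $I_2$ to the right of $t_2+C\zeta$. The grid has gaps of length at most $\Delta$, and $t_1$ is the right endpoint of $I_1$. So there is a random $\kappa\in\{1,2\}$ with
$$\tau\in I_\kappa,\qquad|\tau-t_\kappa|\le C\zeta,\qquad\mathrm{FDP}=\frac{\widehat f(\tau)}{\widehat f(\tau)+\lfloor n_0b_\kappa\rfloor/n_0}.\tag{8}$$
Since $f_l/(f_l+b_l)=q$, it follows that $|\mathrm{FDP}-q|\le C\zeta$. This last bound is trivial when $\zeta$ exceeds the small constant. Thus $(\mathrm{FDP}-q)/\epsilon$ is bounded in $L^2$ and is uniformly integrable.

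*Step 2: linearization.* Let $J_l=\{t\in I_l:|t-t_l|\le\sqrt\epsilon\}$. Asymptotic equicontinuity gives, uniformly on $J_l$,
$$(\widehat p-p)(t)=(\widehat p-p)(t_l)+o_P(\epsilon),\qquad(\widehat f-f)(t)=f_lY_l+o_P(\epsilon).$$
Since $h$ is $C^1$, it follows that, uniformly on $J_l$,
$$g(t)=a_l(t)+o_P(\epsilon),\qquad a_l(t)=(1-q)\{f(t)-f_l\}+f_lL_l.\tag{9}$$

Let $\tau'$ be the largest candidate magnitude below $\tau$. By (8), both $\tau$ and $\tau'$ lie in $J_\kappa$ with probability tending to one. We have $g(\tau)\le0<g(\tau')$ and $|a_\kappa(\tau)-a_\kappa(\tau')|\le C\Delta$. Therefore $a_\kappa(\tau)=o_P(\epsilon)$. This yields
$$\varphi:=\frac{\widehat f(\tau)}{f_\kappa}-1=Y_\kappa-\frac{L_\kappa}{1-q}+o_P(\epsilon).$$
By (8), $\mathrm{FDP}=q(1+\varphi)/(1+q\varphi)+O_P(1/n_0)$. Expanding in $\varphi$ gives
$$\mathrm{FDP}-q=q\,\xi_\kappa+o_P(\epsilon),\qquad\xi_l=Y_l-\theta(p_l)\cdot Z_l.\tag{10}$$

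The function $a_1$ attains its minimum $f_1L_1$ at the grid point $t_1$. By (8) and (9), there is a nonnegative $\omega=o_P(\epsilon)$ with the following property. With probability tending to one, $L_1<-\omega$ implies $\kappa=1$, and $L_1>\omega$ implies $\kappa=2$.

*Step 3: the Gaussian limit.* It suffices to prove (6) along subsequences on which $1/(n_0\epsilon^2)$ converges. On such a subsequence, $(Y_1,Z_1,Y_2,Z_2)/\epsilon$ converges to a centered Gaussian vector, and its covariances converge as well. The limit of $L_1/\epsilon$ is nondegenerate. Hence $\mathbf 1\{\kappa=1\}=\mathbf 1\{L_1<0\}$ with probability tending to one, and (10) becomes
$$\mathrm{FDP}-q=q\big[\xi_2+(\xi_1-\xi_2)\mathbf 1\{L_1<0\}\big]+o_P(\epsilon).$$
A centered Gaussian pair $(X,L)$ satisfies $\mathbb E[X\mathbf 1\{L<0\}]=-\operatorname{Cov}(X,L)/\sqrt{2\pi\operatorname{Var}L}$. Uniform integrability now gives
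$$\mathrm{FDR}-q=-\frac{q\operatorname{Cov}(\xi_1-\xi_2,L_1)}{\sqrt{2\pi\operatorname{Var}(L_1)}}+o(\epsilon).$$

It remains to compute covariances. In a sample of size $m$, the relative errors of the frequencies of two sets $A$ and $B$ have covariance
$$\frac1m\Big\{\frac{P(A\cap B)}{P(A)P(B)}-1\Big\}.$$
This equals $\{1/P(A)-1\}/m$ when $B\subseteq A$, and $-1/m$ when the sets are disjoint. The tails at $t_2$ are contained in those at $t_1$. So $(Y_2,Z_2)$ has the same covariance with $L_1$ as $(Y_1,Z_1)$ has. Consequently,
$$\operatorname{Cov}(\xi_1-\xi_2,L_1)=-\operatorname{Cov}(d\cdot Z_1,L_1),$$
which proves (6). The same formula and the independence of the two samples give (7). ∎

### A.4 Proof of Uniqueness

We prove Theorem 2, starting with part (b).

**Proof of (b).** Suppose first that $\theta_x\equiv1$ on $\mathcal D_h$. Fix $(y,z)$. Since $h$ increases in $x$, the set of $x$ with $(x,y,z)\in\mathcal D_h$ is an interval. It contains $x=z$, because $h(z,y,z)=y<1/2$. On this interval $h/x$ is constant, so $h=xy/z$.

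Any other $h$ therefore has a point $p=(x,y,z)\in\mathcal D_h$ with $\theta_x(p)\ne1$. By (5), $\theta_x=1$ on the face $y=z$. So $p$ is an interior point.

For $0<s<s'<1/2$, let $p'=(s,s',s)$. This is an interior point with $h(p')=s'$. By continuity, $\theta_x(p')\to1$ as $s'\downarrow s$. There are two cases.

- If $\theta_x(p)>1$, choose $s<\min\{x,z,h(p)\}$ and set $(p_1,p_2)=(p,p')$.
- If $\theta_x(p)<1$, choose $s>\max\{x,y,h(p)\}$ and set $(p_1,p_2)=(p',p)$.

In both cases, taking $s'$ close to $s$ gives $p_1>p_2$, $f_1>f_2$ and $d_x>0$. Apply the construction of Appendix A.3 with $v=(1,0,0)$.

The first term of (7) is a positive constant divided by $n_0$, and the second is $O(1/M)$. So the covariance is at least $c/n_0$ when $M\ge Cn_0$ and $C$ is large. The candidate part of $L_1$ is a centered average of $n_0$ i.i.d. nonconstant variables. Hence $\operatorname{Var}(L_1)\asymp1/n_0\asymp\epsilon^2$ in this range. Lemma 1 applies along every sequence in the range, which proves (b). ∎

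**Proof of (a).** Necessity follows from (b). Conversely, let $h=xy/z$ on $\mathcal D_h$. Every $h$-exact pair then satisfies $F_+G_-=F_-G_+$, so CR-KTD has $\mathrm{FDR}\le q$ by Theorem 1. When $\widehat p(t)$ lies in a compact subset of the interior of $\mathcal D_h$,
$$\widehat V-n_0h(\widehat p)=\frac{1+N+K_+}{K_-}=O(1+n_0/M).$$
Thus CR-KTD is an $h$-rule. ∎

**Proof of (c).** For $h=x+y-z$, take
$$p_1=(\tfrac15,\tfrac25,\tfrac15),\qquad p_2=(\tfrac1{20},\tfrac15,\tfrac1{20}),\qquad v=(0,1,0).$$
Along the path, $x=z$ and $f=y$, so $F=G$. The elasticities are $\theta(p_1)=(\frac12,1,-\frac12)$ and $\theta(p_2)=(\frac14,1,-\frac14)$. The covariance formula of Appendix A.3 gives
$$\operatorname{Cov}(d\cdot Z_1,L_1)=\frac{2+q}{4n_0}+\frac3{4M},\qquad\operatorname{Var}(L_1)=\frac{1+q+3q^2/2}{n_0}+\frac7{2M}.$$
Both are of exact order $\epsilon^2$, whatever the ratio $M/n_0$. Lemma 1 gives $\mathrm{FDR}\ge q+c\epsilon$ once $\min(n_0,M)$ is large. ∎

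### A.5 Proof of the Power Bound

We prove Proposition 2.

**Proof.** If $\delta\nu<2$, the stated bound is negative. Assume that $\delta\nu\ge2$. Each of the four counts $X$ is a sum of independent indicators, and $1\le\delta\,\mathbb EX/2$. The multiplicative Chernoff bounds give
$$\mathbb P\{1+X>(1+\delta)\mathbb EX\}\le\mathbb P\{X>(1+\delta/2)\mathbb EX\}\le e^{-\delta^2\nu/12},$$
$$\mathbb P\{X<(1-\delta)\mathbb EX\}\le e^{-\delta^2\nu/2}.$$
Apply the first bound to $N$ and $K_+$, and the second to $R$ and $K_-$. Outside these four events, the hypothesis implies (3) at $t$. ∎

### A.6 Proof of the Detection Boundary

We prove Theorem 3. Write $\pi_1=k/n\le1/2$ and $F=F_\rho$, so that $F_+=\rho F_-$.

**Proof of (a).** Let $a=q\pi_1/(9\rho)$. Since $a<1/(1+\rho)$, there is a $t\in(0,1)$ with $F_-(t)=a$. At this threshold,
$$na/2\le\mathbb EN\le na,\qquad\mathbb ER\ge n\pi_1,\qquad\mathbb EK_-=Ma,\qquad\mathbb EK_+=\rho Ma.$$
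Hence $9\,\mathbb EN\,\mathbb EK_+\le q\,\mathbb ER\,\mathbb EK_-$, which is the condition of Proposition 2 with $\delta=1/2$. Moreover, $\nu\ge\min(n,M)\,a/2\ge\Lambda/18$. All members exceed $t$, so the claim follows. ∎

**Proof of (b).** Fix $\beta\in(0,1]$. We construct two alternative models. In both, each candidate is independently a member with probability $(1-\beta)\pi_1$, and members have statistic $2$. We specify the null part of a candidate's law as a measure of total mass $1-\pi_1+\beta\pi_1$. Its normalization is the null law $F'$.

*First alternative.* The null part is $(1-\pi_1)F+\beta\pi_1\delta_2$, where $\delta_2$ is a point mass. The candidate statistics then have the same law as in the separated model. Put $\gamma=\beta\pi_1/\{(1-\pi_1)\rho\}$. Let the pool law $G'$ have tails
$$G'_+=F_+,\qquad G'_-=\{F_--\gamma\}_+,$$
with the removed mass placed at $0$. Since
$$(F_++\rho\gamma)\{F_--\gamma\}_+=\rho\{F_-^2-\gamma^2\}_+\le F_-F_+,$$
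we have $\Gamma(F',G')\le1$. The law of all the data changes by at most $M\gamma\le2\beta kM/(\rho n)$ in total variation.

*Second alternative.* The pool law remains $G'=F$, and the null part is
$$(1-\pi_1-\beta\pi_1/\rho)F+\beta\pi_1\delta_2+(\beta\pi_1/\rho)\delta_{-2}.$$
Then $F'_+=\rho F'_-$, so again $\Gamma(F',G')\le1$. The law of the data changes by at most $\beta k/\rho$ in total variation.

Let $\mathbb P'$ be either alternative. Conditioning on the labels shows that the procedure has $\mathrm{FDR}\le q$ under $\mathbb P'$. Given the data and the procedure's randomness, a candidate with statistic $2$ is null with probability $\beta$. Every other candidate is surely null. Therefore
$$q\ge\mathbb E'[\mathrm{FDP}]\ge\beta\,\mathbb P'(\widehat S\ne\emptyset).$$
We use the closer of the two alternatives and the inequality $\min(1,2M/n)\le3/(1+n/M)$. In the separated model, this gives
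$$\mathbb P(\widehat S\ne\emptyset)\le\frac q\beta+\frac{\beta k}{\rho}\min\Big(1,\frac{2M}n\Big)\le\frac q\beta+\frac{3\beta\Lambda}q.$$
The choice $\beta=\min\{1,q/\sqrt{3\Lambda}\}$ makes the right side at most $q+2\sqrt{3\Lambda}$. ∎

### A.7 Proof of Gaussian Transfer

We prove Proposition 3.

**Proof.** Put $a=\mu/\sigma$ and $b=\mu/\sigma^2$, and let $\rho_{a,b}(t)=F_+(t)/F_-(t)$. We have $\rho_{a,b}(0+)=\Phi(a)/\Phi(-a)$. The Gaussian tail asymptotic gives $\log\rho_{a,b}(t)\sim2bt$ as $t\to\infty$. These two limits prove necessity.

For sufficiency, we show that $\rho_{a,b}(t)$ is nondecreasing in each parameter. If $W\sim F$, then $bW\sim\mathcal N(a^2,a^2)$. Its magnitude $A$ has density proportional to $e^{-w^2/(2a^2)}\cosh w$ on $w>0$. Given $A=w$, the sign is positive with probability $\psi(w)=1/(1+e^{-2w})$. Hence
$$\frac{\rho_{a,b}(t)}{1+\rho_{a,b}(t)}=\mathbb E[\psi(A)\mid A\ge bt].$$
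The function $\psi$ is increasing, so the right side is nondecreasing in $b$. The law of $A$ increases with $a$ in likelihood ratio order, and conditioning on $A\ge bt$ preserves that order. The right side is therefore nondecreasing in $a$ as well. ∎
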